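# Collinearity Thresholds for the Stochastic Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

The stochastic generalized method of moments (GMM) sampler updates one coefficient at a time, with the weighting matrix frozen at the current state. We determine how much collinearity its equivalence to classical GMM can tolerate. We consider linear moment models of fixed dimension at least three, with largest variance inflation factor $\lambda$. The chain starts at the GMM estimate, and its length is large relative to $\lambda$ and at most polynomial in the sample size $n$. Under a generic third-moment condition, equivalence holds uniformly over designs if and only if $\lambda=o(n)$. In regression with a correct mean and a continuous covariate, it holds uniformly if and only if $\lambda=o(n^2)$. At each threshold we obtain the exact limit for an explicit design. There the sampler can be biased, misstate the variance by any factor, or run away, whereas a Gibbs sampler of the same length with a fixed weighting matrix remains correct. Beyond the thresholds, the worst-case coverage of its confidence intervals tends to zero.

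**Key Words:** Alternating projections; Gibbs sampling; Lower bound; Moment condition; Perturbed Markov chain; Variance inflation factor.

## 1. INTRODUCTION

The GMM estimator of Hansen (1982) can be computed by simulation, by treating the exponentiated criterion as a likelihood (Chernozhukov and Hong 2003; Yin 2009). Yin, Ma, Liang, and Yuan (2011) simplified this approach with the stochastic GMM sampler, which holds the weighting matrix fixed during each coordinate update. Their Theorem 1 states that, for a fixed model, the mean and covariance of the draws asymptotically reproduce the GMM estimator and its covariance. Tanaka (2020) found the sampler numerically stable in instrumental variable problems, and noted the lack of theory on how tuning the weighting matrix affects the output.

Collinearity slows an ordinary Gibbs sampler but does not change its limit (Roberts and Sahu 1997). The stochastic GMM sampler is a perturbed Gibbs sampler, so slow mixing may also amplify its error. General perturbation bounds multiply the one-step error by a mixing time (Mitrophanov 2005; Rudolf and Schweizer 2018). Here these have orders $n^{-1/2}$ and $\lambda$, so such bounds could at best cover $\lambda=o(n^{1/2})$. Lin, Smith, and Zhao (2026) proved that the square root of the relaxation time suffices for random-scan Gibbs samplers on finite spin systems with entropy factorization. A similar square root occurs for noisy Kaczmarz iterations (Needell 2010). These results do not cover a systematic scan whose error is unbounded and depends on the coordinate being replaced. Nor do they say whether the particular errors of the stochastic GMM sampler accumulate or cancel.

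We show that they accumulate, and find the thresholds without logarithmic gaps. The threshold is $\lambda\asymp n$ unless a certain cubic form is divisible by the squared norm. In correctly specified regression with a continuous covariate it is $\lambda\asymp n^2$. For example, take three negatively equicorrelated normal covariates and independent normal errors, with $\lambda/n^2\to\tau^2$. The stochastic GMM estimator then has $1+54\tau^2$ times the asymptotic variance of least squares, yet it reports the least squares standard error. These results concern sequences of designs. They do not contradict the fixed-model theorem, but show how far it can be made uniform.

The mechanism is as follows. When three update directions are nearly coplanar, one step in each traces an almost closed triangle. An exact Gibbs sampler has no preferred sense of rotation around it. A state-dependent weighting matrix creates one, much as state-dependent noise can create a current in a diffusion (Büttiker 1987). Because the triangle does not quite close, the rotation carries the chain along the ridge of the criterion, like a screw.

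Section 2 introduces the model and the estimators. Section 3 states the results, Section 4 works out three examples, and Section 5 discusses their scope. All theorems are proved in the Appendix.

## 2. CLASSICAL AND STOCHASTIC GMM ESTIMATORS

Let $(w_i,x_i,e_i)$, $i=1,\dots,n$, be independent copies of $(W,X,e)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$, where $q\ge p$. The law of $(W,X,e)$ is fixed. We assume throughout that it has finite eighth moments, that $E(eW)=0$, that $E(e^2WW^T)$ is nonsingular, and that $E(WX^T)$ has rank $p$.

A *design* is a nonrandom nonsingular $p\times p$ matrix $T$, which may depend on $n$. We observe the instruments $w_i$, the covariates $Z_i=T^Tx_i$, and the outcomes $y_i=\beta_0^TZ_i+e_i$. The sample moment and its estimated covariance are

$$U_n(\beta)=\frac1n\sum_{i}w_i(y_i-\beta^TZ_i),\qquad 
\Sigma_n(\beta)=\frac1{n^2}\sum_i w_iw_i^T(y_i-\beta^TZ_i)^2-\frac1nU_n(\beta)U_n(\beta)^T .$$

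Linear regression is the case in which $W$ is a nonsingular linear transformation of $X$.

A nonsingular linear transformation of $W$ changes none of the procedures below, and one of $X$ only relabels $T$. We may therefore normalize so that

$$E(e^2WW^T)=I_q,\qquad E(WX^T)=(I_p,0)^T. \tag{2.1}$$

This is preserved when the same orthogonal map is applied to $X$ and to the first $p$ components of $W$. We call such a map a *change of axes*. Vectors in $\mathbb R^p$ are padded with zeros when paired with vectors in $\mathbb R^q$.

The efficient asymptotic covariance is now $(nT^TT)^{-1}$, and the largest variance inflation factor is

$$\lambda(T)=\max_j\,(T^TT)_{jj}\{(T^TT)^{-1}\}_{jj}.$$

In homoscedastic regression this is the usual uncentered variance inflation factor.

Put $G_n=n^{-1}\sum_iw_iZ_i^T$ and $\Psi(\beta)=G_n^T\Sigma_n^{-1}(\beta)G_n$. The classical estimator $\beta^*$ is the consistent fixed point of the two-stage GMM iteration, with estimated covariance $\Gamma^*$:

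$$G_n^T\Sigma_n^{-1}(\beta^*)U_n(\beta^*)=0,\qquad \Gamma^*=\Psi(\beta^*)^{-1}. \tag{2.2}$$

In the variable $T(\beta-\beta_0)$ the iteration does not involve $T$, and with probability tending to one it is a contraction of a small ball about zero. The vector $\sqrt n\,T(\beta^*-\beta_0)$ equals the first $p$ components of $n^{-1/2}\sum_ie_iw_i$, up to $o_p(1)$. Classical inference is thus valid uniformly over all designs.

The stochastic GMM sampler visits $j=1,\dots,p$ in turn. If the current state is $\beta'$, it redraws $\beta_j$ from the normal density proportional to

$$\exp\{-\tfrac12U_n(\beta)^T\Sigma_n^{-1}(\beta')U_n(\beta)\},\qquad \beta_{-j}=\beta'_{-j}. \tag{2.3}$$

Any convention may be used when $\Sigma_n(\beta')$ is singular. We start at $\beta^{(0)}=\beta^*$ and write $\beta^{(k)}$ for the state after $k$ sweeps. Let $\widehat\beta$ and $\widehat\Gamma$ be the sample mean and covariance of $\beta^{(1)},\dots,\beta^{(K)}$. We always assume that $K$ is bounded by a power of $n$.

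The sampler is *equivalent to GMM* if, in probability,

$$\Gamma^{*-1/2}(\widehat\beta-\beta^*)\to0,\qquad \Gamma^{*-1/2}\,\widehat\Gamma\,\Gamma^{*-1/2}\to I_p. \tag{2.4}$$

As a benchmark, replace $\Sigma_n(\beta')$ by $\Sigma_n(\beta^*)$ in (2.3). This exact Gibbs sampler satisfies (2.4) for every sequence of designs with $K/\lambda(T)\to\infty$ (Section A.4). Under that condition, a failure of (2.4) is not an effect of slow mixing alone.

## 3. COLLINEARITY THRESHOLDS

The thresholds depend on the cubic form

$$c(v)=E\{e\,(v^TW)^2(v^TX)\},\qquad v\in\mathbb R^p,$$

and on the following conditions.

- **(C1)** The polynomial $c(v)$ is not divisible by $v^Tv$.
- **(C2)** $E(eX_kWW^T)=0$ for $k=1,\dots,p$.
- **(C3)** For some $z\in\mathbb C^p$ with $z^Tz=0$, the variable $e(z^TW)^2(z^TX)$ is not almost surely equal to a linear combination of $eW_1,\dots,eW_q$.

Condition (C1) excludes only a $p$-dimensional subspace of cubic forms. Condition (C2) implies $c=0$, and holds in regression whenever $E(e\mid X)=0$.

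Condition (C3) holds in regression if, for some design, one covariate has a nonatomic conditional law given the others. To see this, choose $z$ so that $z^TW$ and $z^TX$ both involve that covariate. Then $(z^TW)^2(z^TX)$ minus any linear form is a cubic in that covariate, and so is almost surely nonzero, while $P(e\neq0)>0$. In particular, the linear model simulated by Yin et al. (2011) satisfies (C2) and (C3).

Given $\Lambda_n\ge1$, say that the sampler is *valid up to $\Lambda_n$* if (2.4) holds for every sequence of designs with $\lambda(T)\le\Lambda_n$.

**Theorem 1.** *Let $p\ge3$ and $K/\Lambda_n\to\infty$.*

*(i) The sampler is valid up to $\Lambda_n$ if $\Lambda_n=o(n)$. Under (C1), this condition is also necessary.*

*(ii) If (C1) fails, the sampler is valid up to $\Lambda_n$ whenever $\Lambda_n=O(n^\gamma)$ for some $\gamma<2$.*

*(iii) Under (C2), the sampler is valid up to $\Lambda_n$ if $\Lambda_n=o(n^2)$. Under (C2) and (C3), this condition is also necessary.*

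*Moreover, suppose that (C1) holds and $\Lambda_n/n\to\infty$, or that (C2) and (C3) hold and $\Lambda_n/n^2\to\infty$. Then*

$$\inf_{T:\,\lambda(T)\le\Lambda_n}P\big(|\widehat\beta_1-\beta_{01}|\le1.96\,\widehat\Gamma_{11}^{1/2}\big)\to0 .$$

At the first threshold the error is a shift that can be computed from the data. Define the vector $\chi$ by

$$\chi_j=\frac{\partial\log\Psi_{jj}(\beta)}{\partial\beta_j}\bigg|_{\beta=\beta^*}.$$

**Theorem 2.** *For any sequence of designs with $\lambda(T)=O(n)$ and $K/\lambda(T)\to\infty$, (2.4) holds with $\widehat\beta-\Gamma^*\chi$ in place of $\widehat\beta$. Hence the uncorrected sampler is equivalent to GMM along such a sequence if and only if $\chi^T\Gamma^*\chi\to0$ in probability.*

All the lower bounds come from one family of designs. For $0\le\varepsilon<1$, let the first three columns of $T_\varepsilon$ be

$$\Big(\sqrt{1-\varepsilon^2}\cos\tfrac{2\pi j}3,\ \sqrt{1-\varepsilon^2}\sin\tfrac{2\pi j}3,\ \varepsilon,\ 0,\dots,0\Big)^T,\qquad j=1,2,3,$$

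and let the other columns be those of $I_p$. As $\varepsilon\downarrow0$, we have $\lambda(T_\varepsilon)\sim1/(9\varepsilon^2)$. Put

$$h=\operatorname{Re}\{(W_1+\mathrm iW_2)^2(X_1+\mathrm iX_2)\},\qquad \kappa=E(hX).$$

Let $(N_0,N_1)$ be centered normal, with the same covariance as $\big(eW_3,\ e(h-\kappa^TW)\big)$. Write $\mathrm{se}=(\Gamma^*_{11})^{1/2}$.

**Theorem 3.** *Let $p\ge3$, $T=T_{\varepsilon_n}$ with $\varepsilon_n\to0$, $\lambda_n=\lambda(T)$, and $K/\lambda_n\to\infty$. Fix $0<\tau<\infty$, and put $\rho=3\tau\kappa_3/2$.*

*(i) If $\lambda_n/n\to\tau^2$, then in probability*

$$(\widehat\beta_1-\beta_1^*)/\mathrm{se}\to\tfrac32\tau E(eh),\qquad \widehat\Gamma_{11}/\mathrm{se}^2\to1 .$$

*(ii) If (C2) holds, $\lambda_n/n^2\to\tau^2$, and $\rho>-1$, then in distribution*

$$\left(\frac{\beta_1^*-\beta_{01}}{\mathrm{se}},\ \frac{\widehat\beta_1-\beta^*_1}{\mathrm{se}},\ \frac{\widehat\Gamma_{11}}{\mathrm{se}^2}\right)\to\left(N_0,\ \frac{3\tau N_1}{2(1+\rho)},\ \frac1{1+\rho}\right).$$

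*(iii) If (C2) holds, $\lambda_n/n^2\to\tau^2$, $\rho<-1$, and $K/(n^2\log n)\to\infty$, then*

$$P\Big(\max_{k\le K}|\beta_1^{(k)}-\beta_1^*|\ge n^{1/8}\,\mathrm{se}\Big)\to1 .$$

## 4. EXAMPLES

Each example is a regression with $p=3$, $W=X$, and design $T_\varepsilon$. Each satisfies (2.1), and $h=X_1^3-3X_1X_2^2$. The angle $\varphi$ is uniform on $[0,2\pi]$.

### 4.1 NORMAL REGRESSION

Let $X\sim N(0,I_3)$ and $e\sim N(0,1)$ be independent. The covariates have unit variance and common correlation $-1/2+3\varepsilon^2/2$. Here $\kappa=0$ and $E(h^2)=24$, so $N_0$ and $N_1$ are independent. If $\lambda_n/n^2\to\tau^2$, then in distribution

$$(\widehat\beta_1-\beta_{01})/\widehat\Gamma_{11}^{1/2}\to N(0,\,1+54\tau^2).$$

The extra error is determined by the data to first order, so independent runs will agree on the wrong answer.

### 4.2 TRIGONOMETRIC REGRESSION

Let $X=\sqrt2(\cos\varphi,\sin\varphi,\pm\cos3\varphi)^T$, with an independent $N(0,1)$ error. Then $h=\pm2X_3$, so $N_1=0$ and $\rho=\pm3\tau$. Suppose that $\lambda_n/n^2\to\tau^2$. While $1\pm3\tau>0$, the point estimate of $\beta_1$ is correct, but its reported variance is multiplied by $1/(1\pm3\tau)$. This factor can be any positive number other than one. With the minus sign and $\tau>1/3$, the chain runs away in the sense of Theorem 3(iii).

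### 4.3 AN OMITTED HARMONIC

Let $X=(\sqrt2\cos\varphi,\sqrt2\sin\varphi,1)^T$ and $e=\sqrt2\cos3\varphi$. The moment conditions are valid, and $E(eh)=2$. If $\lambda_n/n\to\tau^2$, the estimate of $\beta_1$ is shifted by $3\tau$ standard errors.

Table 1. Limiting coverage (%) of the nominal 95% stochastic GMM interval for $\beta_1$, calculated from Theorem 3. The classical interval has limiting coverage 95% in every case.

| Example | Scaling | $\tau=0.1$ | $\tau=0.5$ | $\tau=1$ |
|---|---|---|---|---|
| 4.1 | $\lambda_n\sim\tau^2n^2$ | 88.6 | 39.3 | 20.8 |
| 4.2, plus sign | $\lambda_n\sim\tau^2n^2$ | 91.4 | 78.5 | 67.3 |
| 4.3 | $\lambda_n\sim\tau^2n$ | 94.0 | 67.7 | 14.9 |

## 5. DISCUSSION

Changing $T$ only reparameterizes the model, and classical GMM is unaffected. The coordinatewise stochastic GMM sampler is affected to first order once the variance inflation factor reaches the thresholds above. The failure does not require large standard errors, since rescaling $e$ leaves all standardized quantities unchanged. Fixing the weighting matrix at $\Sigma_n^{-1}(\beta^*)$ removes the problem. Drawing all of $\beta$ in one block, which Yin et al. (2011) also describe, makes the algorithm equivariant and so removes the dependence on $T$. When $\lambda=O(n)$, Theorem 2 supplies both a diagnostic and a correction.

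The classification leaves one case incomplete. When (C1) and (C2) both fail, as in homoscedastic models with endogenous covariates, we prove validity up to $n^\gamma$ for every $\gamma<2$, but we have no matching lower bound. We also make no claim about runs of superpolynomial length.

## APPENDIX: PROOFS

### A.1 STANDARDIZED FORM

Put $\delta=n^{-1/2}$ and $\widehat e_i=y_i-\beta^{*T}Z_i$. The moment assumptions give $n\Sigma_n(\beta^*)=I_q+O_p(\delta)$ and $G_nT^{-1}=(I_p,0)^T+O_p(\delta)$. Whitening followed by Gram–Schmidt yields matrices $F=I_q+O_p(\delta)$ and $J=I_p+O_p(\delta)$, not depending on $T$, with

$$nF\Sigma_n(\beta^*)F^T=I_q,\qquad FG_nT^{-1}=(J^T,0)^T.$$

Set $L=\sqrt nJT$ and $\theta=L(\beta-\beta^*)$. Then $\Gamma^*=(L^TL)^{-1}$, so (2.4) says that the draws of $\theta$ have sample mean tending to $0$ and sample covariance tending to $I_p$.

By (2.2), $-\sqrt nFU_n(\beta)=\widetilde\theta:=(\theta^T,\omega^T)^T$, where $\omega\in\mathbb R^{q-p}$ is $O_p(1)$ and does not depend on $\beta$. With $\widetilde w_i=Fw_i$ and $\widetilde x_i=J^{-T}x_i$,

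$$nF\Sigma_n(\beta)F^T=\frac1n\sum_i\widetilde w_i\widetilde w_i^T(\widehat e_i-\delta\widetilde x_i^T\theta)^2-\delta^2\widetilde\theta\widetilde\theta^T=:I_q+D(\theta).$$

The matrix $D$ is a quadratic polynomial in $\theta$ with $D(0)=0$. Its coefficients are $O_p(\eta)$, where $\eta=\delta$ in general. Under (C2) we may take $\eta=\delta^2$, because then $n^{-1}\sum_i\widehat e_ix_{ik}w_iw_i^T=O_p(\delta)$.

Let $v_j$ be column $j$ of $L$ scaled to unit length. Put $V=(v_1,\dots,v_p)$ and $Q_j=I-v_jv_j^T$, and let $\sigma\le1$ be the smallest singular value of $V$. Since $J\to I_p$, we have $\sigma^{-2}\asymp\lambda(T)$ with probability tending to one.

Index single updates by $t$, read coordinate indices modulo $p$, and put $N=pK$. Then $\theta_0=0$, and (2.3) becomes

$$\theta_t=Q_t\theta_{t-1}+v_t(\xi_t+f_t),\qquad 
f_t=v_t^T\theta-\frac{v_t^TP\widetilde\theta}{v_t^TPv_t}+\xi_t\{(v_t^TPv_t)^{-1/2}-1\}. \tag{A.1}$$

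Here $\theta=\theta_{t-1}$ and $P=\{I+D(\theta)\}^{-1}$ in the formula for $f_t$, and the $\xi_t$ are independent standard normal variables. The benchmark Gibbs sampler is $g_t=Q_tg_{t-1}+v_t\xi_t$, with $g_0=0$.

Let $D_j=v_j^TDv_j$. Its derivative in the direction $v_j$ is $\partial_jD_j(\theta)=a_j+b_j^T\theta$, where

$$a_j=-2\delta\,c_n(v_j),\qquad b_j=2\delta^2\Big\{\frac1n\sum_i(v_j^T\widetilde w_i)^2(v_j^T\widetilde x_i)\widetilde x_i-v_j\Big\}, \tag{A.2}$$

and $c_n(v)=n^{-1}\sum_i\widehat e_i(v^T\widetilde w_i)^2(v^T\widetilde x_i)$. The coefficients of $c_n-c$ are $O_p(\delta)$, and $b_j=O_p(1/n)$.

We analyze the chain conditionally on the data. After discarding data sets of arbitrarily small probability, the $O_p$ bounds above hold with fixed constants. Below, $C$ may depend on these constants, on $p$ and $q$, and on the power of $n$ that bounds $K$. It does not depend on $n$ or $T$.

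### A.2 PRODUCTS OF PROJECTIONS

Part (d) of the next lemma is a form of the Ritt property of products of projections (see Badea and Seifert 2016). We include a proof because the constants must not depend on the angles between the subspaces.

**Lemma 1.** *Let $\Pi_1,\dots,\Pi_p$ be orthogonal projections on a finite-dimensional Euclidean space, extended periodically. Put $E_j=I-\Pi_j$ and $\Phi(t,s)=\Pi_t\cdots\Pi_{s+1}$, with $\Phi(s,s)=I$. With constants depending only on $p$ and the dimension, the following hold for all $i,j$ and $t\ge s$.*

*(a) $\sum_{i=1}^p|E_ix|^2\le p^2\{|x|^2-|\Phi(s+p,s)x|^2\}$.*

*(b) $\|E_i\Phi(t,s)\|+\|\Phi(t,s)E_j\|\le A_{t-s}$, for a sequence with $\sum_kA_k^2\le C$.*

*(c) $\|E_i\Phi(t,s)E_j\|\le C/(t-s+1)$.*

*(d) $\|\Phi(t,s)-\Phi(t,s-p)\|\le C/(t-s+1)$.*

*Proof.* Put $x_r=\Phi(r,s)x$. By Pythagoras,

$$\sum_{r=s+1}^{s+p}|x_r-x_{r-1}|^2=|x|^2-|x_{s+p}|^2.$$

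For the index $r\equiv i$ in this range, $E_ix_r=0$, so $|E_ix|\le|x-x_r|$. Cauchy–Schwarz gives (a).

Applying (a) to each $x_t$ and summing gives $\sum_{t\ge s}|E_i\Phi(t,s)x|^2\le p^3|x|^2$. Sum this over an orthonormal basis, over $i$, and over the residues of $s$ modulo $p$. This proves the first half of (b). The second half follows by transposing and reversing the order of the projections.

For each $r\in[s,t]$, the left side of (c) is at most $A_{t-r}A_{r-s}$. Averaging over $r$ and using Cauchy–Schwarz gives (c).

Finally, periodicity gives

$$\Phi(t,s)-\Phi(t,s-p)=\Phi(t,r)\{I-\Phi(r,r-p)\}\Phi(r,s).$$

The middle factor is a signed sum of nonempty products of the $E_j$. Since $E_j^2=E_j$, the norm is at most $2^pA_{t-r}A_{r-s}$. The same averaging gives (d). ∎

From now on $\Phi$ is built from the $Q_j$. Put $\psi_{t,s}=\Phi(t,s)v_s$ and $\bar\psi_k=\max_{t-s=k}|\psi_{t,s}|$. Then

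$$\|\Phi(s+p,s)\|^2\le1-\frac{\sigma^2}{p^2},\qquad \sum_k\bar\psi_k^2\le C,\qquad\sum_k\bar\psi_k\le \frac C\sigma. \tag{A.3}$$

The first two bounds follow from Lemma 1(a) and (b). For the third, take blocks of length $p\lceil\sigma^{-2}\rceil$. The first block contributes at most $C/\sigma$ by Cauchy–Schwarz, and later blocks decrease geometrically by the first bound. We also use the identity

$$\psi_{t,s}v_s^T=\Phi(t,s)-\Phi(t,s-1). \tag{A.4}$$

### A.3 AVERAGING

Fix $0<\alpha\le1/7$ and put $R=n^\alpha$, so that $\eta R^3\to0$. Let $t_*$ be the first $t\le N$ with $|\theta_t|>R$, or $N$ if there is none. Call an event *overwhelming* if the conditional probability of its complement decays faster than every power of $n$. An intersection of polynomially many such events, with uniform bounds, is overwhelming.

We work on the overwhelming event $\max_{t\le N}|\xi_t|\le R$. For $s\le t_*$, expanding $P$ in (A.1) gives

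$$f_s=v_s^TH(\theta)-(v_s^T\theta)D_s(\theta)+\tfrac12\xi_sD_s(\theta)+O(\eta^2R^5),\qquad\theta=\theta_{s-1}. \tag{A.5}$$

Here $H(\theta)$ consists of the first $p$ components of $D(\theta)\widetilde\theta$. In particular, $|f_s|\le C\eta R^3$ and $|\theta_s|\le3R$.

Give the polynomials of degree at most three on $\mathbb R^p$ the $L^2$ norm of $N(0,I_p)$. On this finite-dimensional space, $(\mathcal G_j\phi)(\theta)=E\phi(Q_j\theta+v_j\xi)$ is conditional expectation given $Q_j\theta$, and hence an orthogonal projection. Put $\mathcal E_j=I-\mathcal G_j$. The next lemma uses a martingale decomposition in the manner of Gordin (1969).

**Lemma 2.** *Fix $t\le N$. For $0\le r\le t$, let $\phi_r=\sum_{j=1}^p\mathcal E_j\phi_{rj}$, where the polynomials $\phi_{rj}$ are nonrandom given the data and $\sum_j\|\phi_{rj}\|\le\pi_r$. On an overwhelming event, $t\le t_*$ implies*

$$\Big|\sum_{r=0}^t\phi_r(\theta_r)\Big|\le CR^6\big(\|\pi\|_2+\eta\|\pi\|_1\big).$$

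*Proof.* Let $Y_s=\sum_{r=s}^t\mathcal G_{s+1}\cdots\mathcal G_r\phi_r$ and $Y_s'=\mathcal E_sY_s$. Then $Y_{s-1}=\phi_{s-1}+\mathcal G_sY_s$. The function $\mathcal G_sY_s$ takes the same value at $\theta_{s-1}$ and $\theta_s$, because these differ by a multiple of $v_s$. Telescoping gives

$$\sum_{r=0}^t\phi_r(\theta_r)=Y_0(0)+\sum_{s=1}^tY_s'(\theta_s).$$

Lemma 1(b) and (c), applied to the $\mathcal G_j$ and transposed, give

$$\|Y_0\|\le C\|\pi\|_2,\qquad\|Y_s'\|\le C\sum_{r\ge s}\frac{\pi_r}{r-s+1}.$$

By Young's inequality, the $\ell^1$ and $\ell^2$ norms of $(\|Y_s'\|)_s$ are at most $C\log n$ times those of $\pi$.

Put $\theta_s^\circ=Q_s\theta_{s-1}+v_s\xi_s$. For $s\le t_*$,

$$|Y_s'(\theta_s)-Y'_s(\theta_s^\circ)|\le C\|Y_s'\|R^2|f_s|\le C\eta R^5\|Y_s'\|.$$

Since $\mathcal G_sY_s'=0$, the variables $1\{s\le t_*\}Y_s'(\theta_s^\circ)$ are martingale differences. They are bounded by $C\|Y_s'\|R^3(1+|\xi_s|^3)$. By the Burkholder and Minkowski inequalities, their sum has $L^k$ norm at most $C_kR^3\|\pi\|_2\log n$ for every $k\ge2$. By Markov's inequality, the sum is at most $R^4\|\pi\|_2$ in absolute value on an overwhelming event. Adding the three contributions proves the lemma. ∎

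**Lemma 3.** *Put $\Delta=R^6(\eta+\eta^2/\sigma)$. On an overwhelming event, uniformly for $t\le t_*$,*

$$\theta_t=g_t-\sum_{s=1}^t\psi_{t,s}(a_s+b_s^T\theta_{s-1})+O(\Delta),\qquad V^T(\theta_t-g_t)=O(\Delta). \tag{A.6}$$

*This remains true if each $b_j$ is replaced by $b_j-Vb_j'$, where $b_j'$ depends only on the data and $|b_j'|\le C\eta$.*

*Proof.* By (A.1), $\theta_t-g_t=\sum_s\psi_{t,s}f_s$. Lemma 1(c) gives $\sum_s|V^T\psi_{t,s}|\le C\log n$, which proves the second assertion. For the first, rewrite (A.5) as

$$f_s+a_s+b_s^T\theta=v_s^TH-\{(v_s^T\theta)D_s-\partial_sD_s\}+\tfrac12\xi_sD_s+O(\eta^2R^5),$$

with all functions evaluated at $\theta=\theta_{s-1}$. We multiply by $\psi_{t,s}$, sum over $s$, and bound the four terms on the right componentwise.

The remainder contributes $O(\eta^2R^5/\sigma)$ by (A.3).

The term containing $\xi_s$, stopped at $t_*$, is a sum of martingale differences. By (A.3) and the moment argument in Lemma 2, it contributes $O(\eta R^3)$.

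The polynomial in braces is annihilated by $\mathcal G_s$, by Gaussian integration by parts. It is therefore fixed by $\mathcal E_s$. Lemma 2 applies with $\pi_{s-1}=C\eta|\psi_{t,s}|$, and (A.3) bounds the contribution by $O(\Delta)$.

For the remaining term, let $s'=p\lfloor(s-1)/p\rfloor$ be the start of the current sweep. Since $\mathcal G_rH$ is unchanged by update $r$,

$$H(\theta_{s-1})=H(\theta_{s'})+\sum_{r=s'+1}^{s-1}\{(\mathcal E_rH)(\theta_r)-(\mathcal E_rH)(\theta_{r-1})\}.$$

The inner sums contribute $O(\Delta)$, by Lemma 2 with $\pi_r=C\eta\sum_{r<s\le\min(r+p,t)}|\psi_{t,s}|$. By (A.4), the terms $H(\theta_{s'})$ from one complete sweep add up to

$$\{\Phi(t,s'+p)-\Phi(t,s')\}H(\theta_{s'}).$$

By Lemma 1(d), their total over all sweeps is $O(\eta R^3\log n)$. A final incomplete sweep adds $O(\eta R^3)$.

A union bound over $t$ proves (A.6). The last assertion follows from Lemma 2, because the function $v_j^T\theta$ is fixed by $\mathcal E_j$. ∎

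### A.4 SUFFICIENCY IN THEOREM 1, AND THEOREM 2

For a sequence indexed by $0\le t\le N$, let $\operatorname{rms}$ denote the root mean square of its norms. The benchmark $g_t$ is centered normal with covariance $I-\Phi(t,0)\Phi(t,0)^T$. By (A.3),

$$\|\operatorname{cov}(g_t,g_s)\|\le\|\Phi(t,s)\|\le C\exp\{-\sigma^2(t-s)/C\},\qquad t\ge s.$$

Hence $\max_{t\le N}|g_t|=O_p(\sqrt{\log n})$ and $\operatorname{rms}(g)=O_p(1)$. By the formula for normal fourth moments, the sample mean and second moment of $g_p,\dots,g_{Kp}$ differ from $0$ and $I$ by $O_p\{(\sigma^2K)^{-1/2}\}$. Since $\sigma^2K\to\infty$, the benchmark satisfies (2.4).

Put $a=(a_1,\dots,a_p)^T$ and $m=-V^{-T}a$. Suppose that

$$m=O_p(1),\qquad n\sigma\to\infty,\qquad \Delta\to0\ \text{ for some }\alpha. \tag{A.7}$$

We claim that the draws of $\theta$ have sample mean $m+o_p(1)$ and sample covariance $I+o_p(1)$.

Since $a_s=-v_s^Tm$, identity (A.4) gives $-\sum_s\psi_{t,s}a_s=\{I-\Phi(t,0)\}m$. Let $d_t=\theta_t-g_t-\{I-\Phi(t,0)\}m$. For $t\le t_*$, Lemma 3 gives

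$$|d_t|\le\frac Cn\sum_{s=1}^t\bar\psi_{t-s}|\theta_{s-1}|+C\Delta .$$

The right side is $o(R)$. Thus, with probability tending to one, $|\theta_{t_*}|<R$ and so $t_*=N$. Young's inequality then gives

$$\operatorname{rms}(d)\le C(n\sigma)^{-1}\{\operatorname{rms}(d)+O_p(1)\}+C\Delta .$$

Therefore $\operatorname{rms}(d)\to0$. Also $\operatorname{rms}\{\Phi(\cdot,0)m\}\to0$ by (A.3). Restricting to multiples of $p$ increases these norms by at most a constant factor, which proves the claim.

We now check (A.7) in each case. The condition $n\sigma\to\infty$ holds in all of them.

*Case $\lambda(T)=O(n)$.* Take $\eta=\delta$ and $\alpha=1/14$. Then $\Delta=O(R^6\delta)\to0$ and $m=O_p(\delta/\sigma)=O_p(1)$. If $\lambda(T)=o(n)$, then $m\to0$, which proves sufficiency in Theorem 1(i). Next, column $j$ of $L$ is $\Psi_{jj}(\beta^*)^{1/2}v_j$, and $\Psi_{jj}(\beta)=\Psi_{jj}(\beta^*)\,v_j^TPv_j$. Differentiating gives $\chi_j=-\Psi_{jj}(\beta^*)^{1/2}a_j$. Hence $m=L^{-T}\chi$, so $L^{-1}m=\Gamma^*\chi$ and $|m|^2=\chi^T\Gamma^*\chi$. This proves Theorem 2.

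*Case $c(v)=(v^Tv)(c_0^Tv)$ and $\lambda(T)=O(n^\gamma)$.* By (A.2), $a=-2\delta V^Tc_0+O_p(\delta^2)$. Thus $m=O_p(\delta+\delta^2/\sigma)\to0$. With $\eta=\delta$, we have $\Delta=O\{R^6(n^{-1/2}+n^{\gamma/2-1})\}$, which tends to zero for small $\alpha$. This proves Theorem 1(ii).

*Case (C2) and $\lambda(T)=o(n^2)$.* Take $\eta=\delta^2$. Then $m=O_p(\delta^2/\sigma)\to0$ and $\Delta=O(R^6/n)\to0$. This proves sufficiency in Theorem 1(iii). ∎

### A.5 PROOF OF THEOREM 3

Limits of functions of the data are in probability unless stated otherwise. Let $u$ be the third standard basis vector, and let $\iota=(1,1,1,0,\dots,0)^T$. The matrix $T_\varepsilon T_\varepsilon^T$ is diagonal. Its third entry is $3\varepsilon^2$, and the others stay away from zero. Hence

$$V\to T_0,\qquad 3\varepsilon V^{-1}\to\iota u^T,\qquad (3\varepsilon)^{-1}\sim\lambda_n^{1/2}. \tag{A.8}$$

It follows that $(\beta_1-\beta_1^*)/\mathrm{se}=\nu^T\theta$, where $\nu$, the normalized first row of $V^{-1}$, tends to $u$.

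Let $v_j^0$ be the columns of $T_0$. Checking monomials shows that every real cubic form $\phi$ satisfies

$$\sum_{j=1}^3\phi(v_j^0)=\tfrac34\operatorname{Re}\phi(1,\mathrm i,0,\dots,0). \tag{A.9}$$

*Part (i).* By (A.2), (A.8), and (A.9), $m\to2\tau\sum_{j\le3}c(v_j^0)\,u=\tfrac32\tau E(eh)\,u$. The claim in Section A.4 gives the result.

*Reduction to an autoregression.* For parts (ii) and (iii), take $\eta=1/n$ and $R=n^{1/7}$. Then $\varepsilon\asymp\sigma\asymp1/n$ and $\Delta\asymp n^{-1/7}$.

Put $M=\Phi(p,0)$ and $B=(\psi_{p,1},\dots,\psi_{p,p})$. Telescoping gives

$$I-M=BV^T,\qquad MM^T+BB^T=I.$$

The limit of $M$ fixes $u$ and leaves $u^\perp$ invariant. By Lemma 1(a), it has norm less than one on $u^\perp$. Thus $M$ has a simple real eigenvalue $\mu\to1$, with a unit left eigenvector $\ell\to u$, and $\mu<1$ by (A.3). The two identities give

$$B^T\ell=(1-\mu)V^{-1}\ell,\qquad|B^T\ell|^2=1-\mu^2. \tag{A.10}$$

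By (A.8), $V^{-1}\ell=\tau n\{\iota+o_p(1)\}$, so $1-\mu\asymp n^{-2}$. Lemma 1(a) for the reversed order gives $|V^T\ell|^2\le p^2(1-\mu^2)=O(n^{-2})$. Up to time $t_*$, a single update therefore changes $\ell^T\theta$ by $O(R/n)=O(\Delta)$.

The matrix $(\ell,V)$ converges to a matrix of rank $p$. Consequently

$$|\theta|\le C(|\ell^T\theta|+|V^T\theta|)\quad\text{for all }\theta, \tag{A.11}$$

and we can write $b_j=b_j^\circ\ell+Vb_j'$ with $|b_j^\circ|+|b_j'|\le C/n$. Multiplying by $u^T$ shows that $b_j^\circ=u^Tb_j+o_p(1/n)$. Define

$$\bar\theta_t=g_t-\sum_{s=1}^t\psi_{t,s}(a_s+b_s^\circ\,\ell^T\theta_{s-1}),\qquad\zeta_k=\ell^T\bar\theta_{kp}.$$

By Lemma 3, $\theta_t=\bar\theta_t+O(\Delta)$ for $t\le t_*$. Hence $\ell^T\theta_t=\zeta_{\lfloor t/p\rfloor}+O(\Delta)$ for those $t$.

The vector $\bar\theta_{kp}-M\bar\theta_{(k-1)p}$ equals $B$ times the vector with entries $\xi_s-a_s-b_s^\circ\ell^T\theta_{s-1}$, for $s$ in sweep $k$. By (A.10), for $kp\le t_*$,

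$$\zeta_k=\mu'\zeta_{k-1}+(1-\mu)\{m_n+O(\Delta)\}+(1-\mu^2)^{1/2}\xi_k',\qquad \zeta_0=0. \tag{A.12}$$

Here the $\xi'_k$ are independent standard normal variables given the data, and

$$\mu'=1-(1-\mu)(1+\rho_n),\qquad\rho_n=\sum_j(V^{-1}\ell)_jb_j^\circ,\qquad m_n=-\sum_j(V^{-1}\ell)_ja_j .$$

Since $u^Tv_j\to0$, (A.2) and (A.9) give $\rho_n\to\tfrac32\tau E(hX_3)=\rho$. Under (C2), the array $n^{-1/2}\sum_i\widehat e_ix_{ik}w_iw_i^T$ is $O_p(1)$, so $F$, $J$, and $v_j$ may be replaced by their limits in $m_n$. Let $h_i$ be the value of $h$ for observation $i$. Using $\widehat e_i=e_i-x_i^TT(\beta^*-\beta_0)$, we obtain

$$m_n=\frac{3\tau}{2\sqrt n}\sum_i\widehat e_ih_i+o_p(1)=\frac{3\tau}{2\sqrt n}\sum_ie_i(h_i-\kappa^Tw_i)+o_p(1).$$

Also $(\beta_1^*-\beta_{01})/\mathrm{se}=n^{-1/2}\sum_ie_iw_{i3}+o_p(1)$. This quantity and $m_n$ therefore converge jointly in distribution to $(N_0,3\tau N_1/2)$.

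*Part (ii).* Here $1-\mu'\asymp1-\mu$. Up to time $t_*$, $\zeta_k$ is thus within $O(\Delta)$ of the Gaussian autoregression obtained by deleting the error term in (A.12). That autoregression has stationary mean $m_n/(1+\rho_n)$ and stationary variance

$$\frac{1-\mu^2}{1-\mu'^2}\to\frac1{1+\rho}.$$

Its largest absolute value over $k\le K$ is $O_p(\sqrt{\log n})$. By (A.6) and (A.11), the same is true of $\max_{t\le t_*}|\theta_t|$. So $t_*=N$ with probability tending to one, and the same inequalities give $\operatorname{rms}(\theta)=O_p(1)$.

Since $(1-\mu')K\to\infty$, the sample mean and variance of the autoregression differ from their stationary values by $o_p(1)$. Finally, $\nu-\ell\to0$, so we may replace $\ell^T\theta$ by $\nu^T\theta$. This proves (ii).

*Part (iii).* Now $\mu'>1$ and $\mu'-1\asymp1-\mu\asymp n^{-2}$. Let $k_0=\lceil\log n/\log\mu'\rceil$, which is $O(n^2\log n)$ and so is at most $K$ for large $n$. If $|\theta_t|\le R$ for all $t\le pk_0$, then dividing the solution of (A.12) by $\mu'^{k_0}\ge n$ gives

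$$\sum_{k=1}^{k_0}\mu'^{-k}\{(1-\mu)m_n+(1-\mu^2)^{1/2}\xi_k'\}=O(\Delta+R/n).$$

Given the data, the left side is normal, with variance tending to $1/|1+\rho|$. The probability of this event therefore tends to zero.

Hence $|\theta_{t_*}|>R$ with probability tending to one. By (A.6) and (A.11), $|\ell^T\theta_{t_*}|\ge R/C$. At $t=p\lfloor t_*/p\rfloor$ we have $\ell^T\theta_t=\ell^T\theta_{t_*}+o(1)$ and $|\theta_t|\le3R$. Since $\nu-\ell\to0$, it follows that $|\nu^T\theta_t|\ge R/(2C)\ge n^{1/8}$ for large $n$. ∎

### A.6 NECESSITY AND COVERAGE IN THEOREM 1

A nonzero $z\in\mathbb C^p$ with $z^Tz=0$ has orthogonal real and imaginary parts of equal length. After a positive rescaling and a change of axes, it becomes $(1,\mathrm i,0,\dots,0)^T$. We also note that the proof of Theorem 3 applies along subsequences.

Assume (C1). For $p\ge3$, the polynomial $z^Tz$ is irreducible over $\mathbb C$. By the Nullstellensatz, $c(z)\ne0$ for some $z$ with $z^Tz=0$. Multiply $z$ by a complex scalar so that $c(z)>0$. After a change of axes, $E(eh)>0$.

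If $\Lambda_n\ne o(n)$, then for some $\tau>0$ the designs of Theorem 3(i) are admissible along a subsequence, and (2.4) fails. If $\Lambda_n/n\to\infty$, every $\tau$ is admissible. The limiting coverage is $P\{|N_0+\tfrac32\tau E(eh)|\le1.96\}$, which tends to zero as $\tau\to\infty$.

Now assume (C2) and (C3). Multiply the vector $z$ in (C3) by a cube root of $\mathrm i$ if necessary, and change axes, so that $eh$ is not a linear combination of $eW_1,\dots,eW_q$. Then $(N_0,N_1)$ has a nonsingular covariance matrix. Reverse the third axis if necessary, so that $\kappa_3\ge0$ and hence $\rho\ge0$.

If $\Lambda_n\ne o(n^2)$, Theorem 3(ii) shows that (2.4) fails along a subsequence. If $\Lambda_n/n^2\to\infty$, every $\tau$ is admissible, and the limiting coverage is

$$P\left\{\Big|N_0+\frac{3\tau N_1}{2(1+\rho)}\Big|\le\frac{1.96}{(1+\rho)^{1/2}}\right\}.$$

Let $\tau\to\infty$. If $\kappa_3=0$, then $\rho=0$ and this probability tends to zero. If $\kappa_3>0$, it tends to $P(N_0+N_1/\kappa_3=0)=0$. ∎
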